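# A Short Proof of a Corrected Passivity Index Condition for the Stability of Lossless Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yang et al. stated that an equilibrium of a lossless power system is asymptotically stable whenever every bus has a large enough passivity index and a storage function with a strict local minimum. That statement is false as printed. This paper gives counterexamples and a short, complete proof of a corrected theorem. With the network index taken to be the smallest eigenvalue of the network Hessian, zero included, the condition gives Lyapunov stability. It gives asymptotic stability exactly when there is no nontrivial undamped motion near the equilibrium. This holds if no bus can move without dissipating and every bus has a nonsingular Jacobian. These two requirements are checked bus by bus. Unlike earlier corrected versions, they do not assume that the equilibrium of the whole system is isolated.

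**Index Terms**—Power system stability, passivity index, heterogeneous dynamics, negative imaginary systems.

## I. INTRODUCTION

A modern grid connects many devices with different dynamics, and an operator rarely has a detailed model of each. It is therefore useful to have a stability test that each device can run on its own, given one number describing the network.

One approach is based on passivity indices. Yang, Liu, Wang, Shen, Yi and Lin [1] measure the shortage of passivity of a lossless network by an eigenvalue of the Hessian of its classical energy function [5]. Their main theorem [1, Thm. 2] asserts asymptotic stability when every bus makes up this shortage. They name a Lyapunov function and omit the proof. The companion paper [2, Thm. 2] changes the index and obtains asymptotic stability under three more hypotheses: strict dissipation, an observability property, and isolation of the equilibrium. Ru et al. [3] keep these hypotheses and allow matrix-valued indices.

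Another approach treats the same supply rate through counterclockwise [6] or negative imaginary [7] systems. The shortest related argument we know is that of Shi and Manchester [4, Thms. 1 and 2], who absorb a gradient feedback into the storage function. They assume that the resulting function is positive definite and that the closed loop has no other equilibrium. Thus [2]–[4] all exclude other equilibria by a hypothesis on the whole system.

**The theorem of [1] cannot be proved as printed, because it is false.** This paper proves the following for lossless networks, with the index corrected as in [2].

- The condition of [1] gives stability, and one further requirement is necessary and sufficient for asymptotic stability (Theorem 1). The proof needs no passivity lemma for the network, no auxiliary parameter and no feedback transformation.
- Two further conditions on each bus give asymptotic stability with no isolation hypothesis (Theorem 2). They hold for all three devices of [1] (Section IV).
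- Neither of these two conditions, nor the correction of the index, can simply be dropped (Section V).

Up to a constant, our Lyapunov function is that of [1] and [2]. Its derivative is computed as in [4], and we claim no saving over [4] in that step. The step we believe to be new is Theorem 2(a), where isolation follows from reusing the stability argument on other networks.

## II. PRELIMINARIES AND FORMULATIONS

There are $n$ buses. Bus $i$ has voltage $V_i\angle\theta_i$ with $V_i>0$, and it injects active power $P_i$ and reactive power $Q_i$. Put
$$y_i=(\theta_i,V_i)^\top,\qquad p_i=(P_i,q_i)^\top,\qquad q_i=Q_i/V_i .$$
Vectors without a subscript are stacked bus by bus.

### A. Modeling the Buses

Each bus obeys
$$\dot x_i=f_i(x_i,p_i),\qquad x_i=\operatorname{col}(\xi_i,\theta_i,V_i), \tag{1}$$
where $\xi_i$ is an internal state and $f_i$ is $C^1$ on an open set. Since $V_i>0$ is a state, taking $p_i$ as the input is equivalent to taking $(P_i,Q_i)$, as [1] does.

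### B. Modeling the Network

The network is lossless, with symmetric susceptance matrix $B$. Writing $\theta_{ij}=\theta_i-\theta_j$, we have
$$P_i=\sum_{j=1}^n B_{ij}V_iV_j\sin\theta_{ij},\qquad q_i=-\sum_{j=1}^n B_{ij}V_j\cos\theta_{ij}. \tag{2}$$

### C. Modeling the Interconnection

The power system is (1)–(2), with $y=Cx$ for a constant matrix $C$. Fix an equilibrium $x^*$, with output $y^*$ and input $p^*$. A tilde denotes deviation from the equilibrium, as in $\tilde y=y-y^*$.

We use two textbook facts about an equilibrium $x^*$ of a $C^1$ vector field [8, Thms. 4.1 and 4.7].

- **(F1)** If a $C^1$ function has a strict local minimum at $x^*$ and is nonincreasing along solutions near $x^*$, then $x^*$ is stable.
- **(F2)** If the Jacobian at $x^*$ has an eigenvalue with positive real part, then $x^*$ is unstable.

## III. STABILITY CONDITIONS INDUCED BY THE PASSIVITY INDEX

For a number $\sigma_i$ and a $C^1$ function $S_i(x_i)$, define the *dissipation* of bus $i$ by
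$$d_i(x_i,p_i)=-(\tilde p_i+\sigma_i\tilde y_i)^\top\dot y_i-\dot S_i, \tag{3}$$
with derivatives taken along (1). The passivity inequality of [1, Def. 4] says that $d_i\ge0$. A motion of a bus, defined for $t\ge 0$, is *undamped* if $d_i\equiv0$ along it. A solution of the power system is undamped if the motion of every bus is.

### A. Index of the Power Network

Let
$$W_N(y)=-\tfrac12\sum_{i,j=1}^n B_{ij}V_iV_j\cos\theta_{ij}.$$
Differentiation shows that (2) is the equation $p=\nabla W_N(y)$. Put
$$H=\nabla^2W_N(y^*),\qquad \lambda=\lambda_{\min}(H).$$
Adding a constant to all angles leaves $W_N$ unchanged. Hence $H$ is singular and $\lambda\le0$.

*Remark 1.* The index in [1] is the smallest *nonzero* eigenvalue $\lambda'$ of $H$. It equals $\lambda$ whenever $H$ has a negative eigenvalue, which is the usual case reported there. Otherwise $\lambda'>0=\lambda$, and Example 3 shows that using $\lambda'$ can certify an unstable system.

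### B. Index Condition for System-Wide Stability

**Condition C1.** There are $\sigma_i>-\lambda$ and a $C^1$ function $S_i$, with a strict local minimum at $x_i^*$, such that $d_i\ge0$ for all $(x_i,p_i)$ near $(x_i^*,p_i^*)$.

**Theorem 1.** Suppose that every bus of the lossless system (1)–(2) satisfies C1. Then:

(a) $x^*$ is stable.

(b) $x^*$ is asymptotically stable if and only if some neighborhood of $x^*$ contains no undamped solution other than $x\equiv x^*$.

*Proof.* (a) Let $\Sigma=\operatorname{diag}(\sigma_1I_2,\dots,\sigma_nI_2)$, and put
$$\Phi(y)=W_N(y)-p^{*\top}\tilde y+\tfrac12\tilde y^\top\Sigma\tilde y,\qquad L(x)=\Phi(y)+\sum_iS_i(x_i).$$
Since $\nabla\Phi=\tilde p+\Sigma\tilde y$, summing (3) gives
$$\dot L=-\sum_i d_i\le0 \tag{4}$$
near $x^*$. Also $\nabla\Phi(y^*)=0$ and $\nabla^2\Phi(y^*)=H+\Sigma\succ0$. So $\Phi$ has a local minimum at $y^*$, and $L$ has a strict local minimum at $x^*$. Now apply (F1).

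(b) Let $\mathcal B$ be a small closed ball about $x^*$ on which every $d_i\ge0$ and $x^*$ is the only minimizer of $L$.

Suppose that $\mathcal B$ contains no undamped solution except $x\equiv x^*$. By (a), a solution starting near $x^*$ stays in $\mathcal B$, so $L(x(t))$ decreases to a limit $c$. Let $z=\lim_m x(t_m)$, with $t_m\to\infty$, be any limit point. By continuous dependence, the solution from $z$ is $t\mapsto\lim_m x(t_m+t)$. It stays in $\mathcal B$ and has $L\equiv c$, so it is undamped by (4). Hence $z=x^*$, and therefore $x(t)\to x^*$.

Conversely, suppose that $x^*$ is asymptotically stable, and shrink $\mathcal B$ into its region of attraction. An undamped solution in $\mathcal B$ keeps $L$ constant and tends to $x^*$. Thus $L\equiv L(x^*)$ along it, so it is $x\equiv x^*$. ∎

*Remark 2.* Part (b) is the Barbashin–Krasovskii–LaSalle argument [8, Sec. 4.2]. Since it is an equivalence, every hypothesis that turns C1 into a test for asymptotic stability must imply its criterion.

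*Remark 3.* The proof uses only three properties of the network: it has the form $p=\nabla U(y)$ with $U\in C^2$, it satisfies $\nabla U(y^*)=p^*$, and $\nabla^2U(y^*)+\Sigma\succ0$.

### C. Local Conditions for Asymptotic Stability

**Condition C2.** Every undamped motion of bus $i$ that stays in a fixed small neighborhood of $(x_i^*,p_i^*)$ has $x_i$ constant.

**Condition C3.** The matrix $A_i=\dfrac{\partial f_i}{\partial x_i}(x_i^*,p_i^*)$ is nonsingular.

**Theorem 2.** Suppose that every bus of the lossless system (1)–(2) satisfies C1.

(a) If every bus satisfies C3, then $x^*$ is an isolated equilibrium.

(b) If every bus satisfies C2 and $x^*$ is isolated, then $x^*$ is asymptotically stable.

In particular, C1–C3 imply asymptotic stability.

*Proof.* (a) Let $A=\operatorname{diag}(A_i)$ and $F=\partial f/\partial p$ at $(x^*,p^*)$. Write $H=\sum_{r=1}^{2n}\eta_re_re_r^\top$ with orthonormal $e_r$, and let $\sigma=\min_i\sigma_i$. Since $\sigma>-\lambda\ge0$, the box $\Omega=(-\sigma,\infty)^{2n}$ contains both $\eta$ and $0$. For $s\in\Omega$, put
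$$K(s)=\sum_r s_re_re_r^\top,\qquad J(s)=A+FK(s)C,\qquad \Delta(s)=\det(-J(s)).$$

Connect the same buses to the linear network $p=p^*+K(s)\tilde y$. This network has the three properties in Remark 3, so $x^*$ is stable. The Jacobian at $x^*$ is $J(s)$. By (F2), the monic polynomial $\det(\mu I-J(s))$ has no root $\mu>0$. Hence $\Delta\ge0$ on $\Omega$.

Changing $s_r$ changes $J(s)$ by a multiple of a fixed matrix of rank at most one, so $\Delta$ is affine in each variable separately. A nonnegative affine function on an open interval that vanishes at one point vanishes identically. Thus, if $\Delta(\eta)=0$, we can replace $\eta_1,\dots,\eta_{2n}$ by $0$ one at a time and obtain $\det(-A)=\Delta(0)=0$. This contradicts C3.

Therefore $J(\eta)=A+FHC$ is nonsingular. It is the Jacobian of (1)–(2) at $x^*$, so $x^*$ is isolated by the inverse function theorem.

(b) By C2, an undamped solution close enough to $x^*$ is an equilibrium, and by isolation it is $x^*$. Apply Theorem 1(b). ∎

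*Remark 4.* The strictness assumed in [2] is $d_i\ge\varphi_i(\dot y_i)$ with $\varphi_i$ positive definite. The observability assumed there says that a constant output forces a constant state. Together they imply C2. So Theorems 1(a) and 2(b) contain [2, Thm. 2] for storage functions with strict minima.

*Remark 5.* The multi-affine dependence of a determinant on rank-one parameters is a classical tool of robust control [9]. For linear systems, Theorem 2(a) is close in spirit to the DC gain condition of [7].

## IV. MEETING THE CONDITIONS VIA CONTROL

One computation covers the three devices of [1]. Dropping the bus index, consider
$$M\ddot\theta+D\dot\theta+k\tilde\theta=-\tilde P,\qquad T(V)\dot V+\psi(V)=-\tilde q. \tag{5}$$
Here $M,D\ge0$ and $M+D>0$. The functions $T>0$ and $\psi$ are $C^1$, with $\psi(V^*)=0$. The state is $(\dot\theta,\theta,V)$ if $M>0$, and $(\theta,V)$ if $M=0$. For any real $\sigma$, take
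$$S=\tfrac M2\dot\theta^2+\tfrac{k-\sigma}2\tilde\theta^2+\int_{V^*}^V\psi(v)\,dv-\tfrac\sigma2\tilde V^2 .$$
This function has a strict local minimum at the equilibrium if $\sigma<\min\{k,\psi'(V^*)\}$. Substituting (5) into (3) gives
$$d=D\dot\theta^2+T(V)\dot V^2. \tag{6}$$

**Proposition 3.** If $D>0$ and $-\lambda<\sigma<\min\{k,\psi'(V^*)\}$, then the bus (5) satisfies C1–C3.

*Proof.* C1 follows from (6). If $d\equiv0$, then $\dot\theta\equiv\dot V\equiv0$, which gives C2. With $p$ fixed, the Jacobian is block diagonal. Its angle block has determinant $k/M$ if $M>0$, and $-k/D$ if $M=0$. Its voltage entry is $-\psi'(V^*)/T(V^*)$. These are nonzero because $\sigma>0$, which gives C3. ∎

Below, inertias, time constants and droop gains are positive.

### A. Synchronous Generators

Write $\theta$ for the rotor angle and $V$ for the transient internal voltage. The controlled flux-decay model of [1] is
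$$M\ddot\theta=-(D_0+K_P)\dot\theta-K_I\tilde\theta-\tilde P,\qquad T_d'\dot V=-(K_E+1)\tilde V-X\tilde q,$$
where $D_0\ge0$ is the natural damping. We read the integral of the frequency as $\tilde\theta$, as the storage function in [1] does, and take $X=x_d-x_d'>0$, as in [2].

This is (5) with $D=D_0+K_P$, $k=K_I$, $T=T_d'/X$ and $\psi=(K_E+1)\tilde V/X$. It suffices that
$$K_P>0,\qquad K_I>\sigma,\qquad K_E>X\sigma-1. \tag{7}$$

### B. Conventional Droop-Controlled Inverters

The model is
$$\tau_1\dot\theta=-\tilde\theta-D_1\tilde P,\qquad \tau_2\dot V=-\tilde V-D_2\tilde Q .$$
Dividing the equations by $D_1$ and $D_2V$ gives (5) with $M=0$, $D=\tau_1/D_1$, $k=1/D_1$, $T=\tau_2/(D_2V)$ and $\psi=(D_2^{-1}+Q^*/V^*)\tilde V/V$. It suffices that
$$D_1^{-1}>\sigma,\qquad D_2^{-1}>V^*\sigma-Q^*/V^*. \tag{8}$$

### C. Quadratic Droop-Controlled Inverters

The voltage equation is now $\tau_2\dot V=-D_2Q-V(V-u^*)$, with $u^*=V^*+D_2Q^*/V^*$. The only change from the previous case is that $\psi=\tilde V/D_2$. It suffices that
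$$D_1^{-1}>\sigma,\qquad D_2^{-1}>\sigma. \tag{9}$$

Inequalities (7)–(9) are the tuning rules of [1, Props. 3–5]. By Theorem 2, any lossless network of these devices, each tuned with some $\sigma_i>-\lambda$, has an asymptotically stable equilibrium at $x^*$.

## V. CASE STUDY

Each example below satisfies all the hypotheses of [1, Thm. 2] and violates its conclusion.

Examples 1 and 3 place the device (5) at every bus, with $M=T=1$, $\psi=k\tilde V$ and common constants $D$ and $k$. A common rotation of the angles leaves $p$ unchanged. Hence
$$\theta_i=\theta_i^*+\phi(t),\qquad V_i=V_i^*,\qquad\text{where } \ddot\phi+D\dot\phi+k\phi=0, \tag{10}$$
is an exact solution of the nonlinear system.

### A. Failure of Attraction

*Example 1 (C2 cannot be dropped).* Take any lossless network and any operating point. Let $D=0$ and $k>\sigma>-\lambda$. Then C1 holds by (6), and C3 holds because $k>0$. However, $\phi=a\cos(\sqrt k\,t)$ in (10) gives periodic solutions arbitrarily close to $x^*$. The equilibrium is isolated and stable, but it is not attractive.

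*Example 2 (C3 cannot be dropped).* Let $f_i\equiv0$ and $S_i=\|x_i-x_i^*\|^2$. Then C1 holds with any $\sigma_i>-\lambda$, and C2 is trivial. Every state is an equilibrium, so $x^*$ is not attractive.

### B. Failure of Stability

*Example 3 (the zero eigenvalue must be counted).* Take two buses with $B_{11}=B_{22}=-2$ and $B_{12}=1$, at $\theta^*=(0,0)$ and $V^*=(1,1)$. Then
$$W_N=V_1^2+V_2^2-V_1V_2\cos\theta_{12}.$$
The mixed angle–voltage entries of $H$ vanish, and its angle and voltage blocks are
$$\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$
The eigenvalues are $0,1,2,3$, so $\lambda'=1$.

Choose $D=1$, $k=-\tfrac14$ and $\sigma=-\tfrac12>-\lambda'$. Since $k>\sigma$, each storage function is positive definite, and $d_i\ge0$ by (6). So the condition of [1] holds, as do C2 and C3. Yet (10) has the solutions $\phi=a\,e^{(\sqrt2-1)t/2}$, and $x^*$ is unstable.

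## VI. CONCLUDING REMARKS

For a lossless network, the passivity index condition of [1] gives Lyapunov stability once the zero eigenvalue is counted, but it does not give attraction by itself. The proof comes down to identity (4), which also determines exactly when attraction holds.

The same identity holds for an open set of gradient networks. If each bus has a nonsingular Jacobian, this forces the equilibrium to be isolated. Asymptotic stability therefore follows from Conditions C1–C3, which each bus can check knowing only its own model, its operating point and $\lambda$. The results are local, and we make no claim about lossy networks.
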